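\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Remp}{R_{\mathrm{emp}}}
\newcommand{\NN}{\mathrm{NN}_K}

\title{Fast PAC-Bayesian Bounds for Nearest-Neighbour Classifiers:\\
What Redundancy Is Worth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how closely the training error of the $K$-nearest-neighbour
classifier ($K$-NN) tracks its risk when all but $k$ of the $m$ training
examples are redundant. With $D=k\log(em/k)$, the PAC-Bayesian bound of
Graepel and Herbrich gives a gap of order $\sqrt{D/m}$, as do general
compression bounds at constant training error. We prove that in every metric
space, and at every level of noise, the gap is of order at most
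$\sqrt K\,D/m+\sqrt{\log(1/\delta)/m}$ with probability $1-\delta$. The proof
reveals the sample one neighbourhood at a time, in an order that lets an
on-line forecaster learn the final classifier along the way. The result
extends to any hypothesis of short description that nearly agrees with $K$-NN
on the training objects. A matching lower bound shows that the new rate is
optimal, up to absolute constants, for $k\ge3K$ and $KD\le m$.
\end{abstract}

\section{Introduction}

The $K$-\emph{nearest-neighbour} classifier \citep{FH51} labels an object by
polling the $K$ closest of $m$ training examples. It stores the whole sample,
yet much of the sample is often \emph{redundant}: all but $k$ examples can be
deleted without altering a single prediction. \citet{GH21} proposed to turn
this observable quantity into an \emph{a-posteriori} guarantee. With their
prior tuned optimally, and with $D=k\log(em/k)$, their bounds have the orders
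\begin{equation}\label{eq:old}
R\lesssim\frac{D+\log(1/\delta)}{m}
\qquad\text{and}\qquad
R-\Remp\lesssim\sqrt{\frac{D+\log(1/\delta)}{m}} .
\end{equation}
Here $R$ is the risk, $\Remp$ the training error and $1-\delta$ the
confidence. The first bound (their Theorem~4) is for $1$-NN without training
errors. The second (their Theorem~5) is for $K$-NN in general.

Is the square root the price of a non-zero training error? General theory
suggests that it is. Both rates in \eqref{eq:old} follow from \emph{sample
compression} bounds \citep{LW86,GHS05}, which can be refined to
$\sqrt{\Remp D/m}+D/m$ at fixed confidence (see also \citealp{GKN17}). For
arbitrary compression schemes the rate $\sqrt{D/m}$ cannot be improved
\citep{HK19}. For $K$-NN it can. We show that, with probability at least
$1-\delta$,
\begin{equation}\label{eq:new}
|R-\Remp|\le\frac{4\sqrt K}{m}
\left(\log\binom{2m}{k}+\log\frac{12m^3}{\delta}\right)
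+\sqrt{\frac{\log(12/\delta)}{m}} .
\end{equation}
The complexity now enters \emph{linearly}, with no condition on noise, margin
or dimension. For fixed $K$ and $k=\sqrt m$, for instance, the rate improves
from $m^{-1/4}$ to $m^{-1/2}$, up to logarithms. We also show that neither the
factor $\sqrt K$ nor the logarithm in $D$ can be removed.

The closest earlier results concern \emph{stable} compression schemes, whose
output survives the deletion of any set of discarded examples
\citep{BHMZ20,HK21}. For such schemes \citet{CG23} and \citet{GC26} obtain a
linear complexity term, most recently in the form
$R\le\Remp+k/m+O(m^{-1/2})$. Redundancy does not provide stability, because it
only guarantees that one particular set may be deleted. In fact our lower bound
shows that their inequality fails if $k$ is taken to be the number of
non-redundant examples. Another line of work estimates the risk of $K$-NN from
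deleted or held-out examples \citep{RW78,DW79,BWT19}; those bounds use
statistics other than the training error and the redundancy.

Our proof borrows from \citet{MGG19} the idea of subtracting on-line forecasts
from the losses, which leaves a variance term and a complexity-free remainder
(see \citealp{LN23}, for another use of on-line learning in PAC-Bayesian
bounds). In their bound the variance term is measured from the data and may be
large. The new step here is an order of revealing the sample in which the
locality of $K$-NN forces that term to be of order $KD/m$.

Section~\ref{sec:frame} sets up the framework and the probabilistic tools, and
Section~\ref{sec:knn} defines $K$-NN and its redundancy. In
Section~\ref{sec:online} we recast $K$-NN as the target of an on-line
forecaster. This yields the new bounds in Section~\ref{sec:bound}.
Section~\ref{sec:lower} proves that they are optimal, and
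Section~\ref{sec:concl} lists some open questions.

We write $[m]=\{1,\dots,m\}$. Logarithms are natural, $\lesssim$ and $\asymp$
hide absolute constants, and all maps are assumed to be measurable.

\section{Learning with sample-dependent hypotheses}\label{sec:frame}

Let $Z$ be a sequence of $m$ examples $(o,y)\in\mathcal O\times\{-1,+1\}$ drawn
iid from an unknown distribution. For a classifier $h$, let
$R(h)=\Prob[h(o)\ne y]$, let $\Remp(h)$ be the fraction of $Z$ that $h$
misclassifies, and put $\Delta R(h)=R(h)-\Remp(h)$. For $I\subseteq[m]$, $Z_I$
is the subsequence with indices in $I$, in its original order.

Before seeing the data we fix a countable set of messages $c$, a prior
probability $\pi(c)>0$ on it, and a map $\Phi$ that turns a message and a
sequence of examples into a classifier. A \emph{description} is a pair $(c,I)$,
and it stands for the hypothesis $\Phi(c,Z_I)$. With $I=\emptyset$ this is the
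PAC-Bayesian setting of \citet{McA98}. With a single message it is sample
compression. The following bound is standard \citep[cf.][]{GHS05}.

\begin{thm}\label{thm:standard}
With probability at least $1-\delta$, every $h=\Phi(c,Z_I)$ satisfies
\[
\Delta R(h)\le\frac{|I|}{m}
+\sqrt{\frac{\log\frac1{\pi(c)}+\log\binom m{|I|}+\log\frac{m+1}{\delta}}{2m}} .
\]
\end{thm}

Indeed, one applies Hoeffding's inequality to the examples outside $I$ and
takes a union bound with weights $\pi(c)/\bigl((m+1)\binom m{|I|}\bigr)$.

To do better we need two inequalities for random signs. We shall also use a
theorem of \citet{JS68}: a sum $X$ of independent Bernoulli variables has a
median between $\lfloor\E X\rfloor$ and $\lceil\E X\rceil$. In particular,
\begin{equation}\label{eq:median}
\Prob[X\ge\E X-1]\ge\tfrac12,\qquad\Prob[X\le\E X+1]\ge\tfrac12 .
\end{equation}
Call a sequence in $\{-1,+1\}^{2m}$ \emph{balanced} if its sum is zero, and let
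$\xi$ be a uniformly random balanced sequence. A sequence $(u_j)$ is
\emph{predictable} if $u_j$ is a function of $\xi_1,\dots,\xi_{j-1}$. The first
inequality is a variant of the Bernstein-type inequality used by \citet{MGG19}.

\begin{lem}\label{lem:bern}
Let $u_j\in[-1,1]$ be predictable, let $V=\sum_{j:\xi_j=-1}u_j^2$, and fix
$\Lambda>0$. With probability at least $1-4\sqrt m\,(m+1)e^{-\Lambda}$,
\[
\Bigl|\sum_j\xi_ju_j\Bigr|\le2.2\,\lambda(V+1)+\frac\Lambda\lambda
\qquad\text{for all }\lambda\in(0,\tfrac12].
\]
\end{lem}

\begin{proof}
The function $\phi(x)=-x-\log(2-e^x)$ has $\phi(0)=\phi'(0)=0$, and
$\phi''(x)=2e^x/(2-e^x)^2$ is increasing for $x<\log2$. Hence
$\phi(x)/x^2=\int_0^1(1-s)\phi''(sx)\,ds$ is increasing. Since
$4\phi(1/2)<2.2$, we obtain
\[
\tfrac12e^x+\tfrac12e^{-x-2.2x^2}\le1\qquad(x\le\tfrac12).
\]
Set $u_j=0$ on histories that no balanced sequence has. If the signs were
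independent and fair, the last display would give
$\E\exp(\pm\lambda\sum_j\xi_ju_j-2.2\lambda^2V)\le1$ for each
$\lambda\in(0,1/2]$. Independent signs are balanced with probability
$\binom{2m}{m}4^{-m}\ge1/(2\sqrt m)$. For balanced signs, Markov's inequality
therefore gives
\[
\Prob\Bigl[\,\Bigl|\sum_j\xi_ju_j\Bigr|>2.2\lambda V+\Lambda/\lambda\Bigr]
\le4\sqrt m\,e^{-\Lambda}.
\]
For $i=0,\dots,m$ let $\lambda_i$ minimise $2.2\lambda i+\Lambda/\lambda$ over
$(0,1/2]$. Take a union bound over these values and use $i=\lceil V\rceil$.
\end{proof}

\begin{lem}\label{lem:deck}
Let $p_j\in[0,1]$ be predictable and fix $t>0$. With probability at least
$1-4e^{-t}$,
\[
\Bigl|\sum_j\xi_jp_j\Bigr|\le1+\sqrt{(m+\tfrac12)\,t}.
\]
\end{lem}

\begin{proof}
Suppose first that $p_j\in\{0,1\}$. Generate $\xi$ by dealing from a shuffled
deck of $m$ positive and $m$ negative cards, from the top when $p_j=1$ and from
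the bottom when $p_j=0$. Then $\sum_j\xi_jp_j$ is the sum of an initial segment
of the deck. By the reflection principle, some initial segment reaches the level
$l\in[m]$ with probability
\[
\binom{2m}{m+l}\Big/\binom{2m}{m}=\prod_{i=1}^l\frac{m-i+1}{m+i}
\le\exp\Bigl(-\frac{l^2}{m+1/2}\Bigr).
\]
Here we used $(1-x)/(1+x)\le e^{-2x}$ with $x=(2i-1)/(2m+1)$. So the sum
exceeds $\sqrt{(m+1/2)t}$ with probability at most $e^{-t}$.

In general, put $\tilde p_j=\mathbf 1\{U_j\le p_j\}$ with independent uniform
$U_j\in[0,1]$. Given the $U_j$, the first case applies to $\tilde p$. Given
$\xi$, the variable $m+\sum_j\xi_j\tilde p_j$ is a sum of independent Bernoulli
variables with mean $m+\sum_j\xi_jp_j$. By \eqref{eq:median}, $\sum_j\xi_jp_j$
thus exceeds $1+\sqrt{(m+1/2)t}$ with probability at most $2e^{-t}$. The lower
tail follows by symmetry.
\end{proof}

\section{The $K$-nearest-neighbour classifier and its redundancy}\label{sec:knn}

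Let $d$ be a metric on $\mathcal O$ and let $K\le m$ be odd. To compute
$\NN(Z,o)$, sort the examples by their distance from $o$, breaking ties in
favour of the smaller index, and return the majority label of the first $K$. In
a sequence of fewer than $K$ examples all of them vote, and a tied vote gives
$+1$. We write $g=\NN(Z,\cdot)$ for the classifier built from the full sample.

The number of \emph{essential} examples is
\[
k(Z)=\min\bigl\{|I|:\emptyset\ne I\subseteq[m],\
\NN(Z_I,o)=g(o)\text{ for all }o\in\mathcal O\bigr\},
\]
and $r=m-k(Z)$ is the redundancy of \citet{GH21}. Apart from a normalising
term, their complexity for a prior sparsity $S\in[0,1)$ is
$k\log\frac2{1-S}+r\log\frac2{1+S}$, where $k=k(Z)$. Its minimum over $S$ is of
the order of
\[
D(k)=k\log(em/k).
\]
This function increases on $[1,m]$ from $1+\log m$ to $m$.

It costs little to allow imperfect reproductions of $g$. For any classifier $h$
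we define the \emph{disagreement} $n(h)$ as the number of training examples at
whose objects $h$ and $g$ differ.

\section{The $K$-NN classifier as the target of an on-line forecaster}
\label{sec:online}

We begin by fixing the hypotheses in advance with a double sample, as is
customary \citep[see][]{Cat07}. Draw a pool $W=((o_v,y_v))_{v\in[2m]}$ of iid
examples and, independently, a uniformly random balanced sequence $\epsilon$.
Put $T=\{v:\epsilon_v=-1\}$ and $Z=W_T$. The rest of the pool is a \emph{ghost
sample} of $m$ iid examples, independent of $Z$.

An \emph{expert} is a pair $\theta=(c,I)$ with $I\subseteq[2m]$ and $|I|\le m$.
Its hypothesis, losses and prior weight are
\[
h_\theta=\Phi(c,W_I),\qquad
a^\theta_v=\mathbf 1\{h_\theta(o_v)\ne y_v\},\qquad
w(\theta)=\frac{\pi(c)}{(m+1)\binom{2m}{|I|}} .
\]
None of these depends on $\epsilon$, and the weights sum to one. Every
description in $Z$ corresponds to an expert with $I\subseteq T$. The losses
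$b_v=\mathbf 1\{g(o_v)\ne y_v\}$ of $K$-NN do depend on $\epsilon$. Our
forecaster knows $W$ and \emph{opens} the indices one by one, learning their
signs. It must predict $b_v$ before it opens $v$.

The forecasts come from the aggregating algorithm of \citet{Vov90} for the
square loss. For $\omega\in[0,1]$ define $f(\omega)\in[0,1]$ by
$e^{-2f(\omega)^2}=1-\omega+\omega e^{-2}$. Then
\begin{equation}\label{eq:mix}
(1-\omega)e^{-2b^2}+\omega e^{-2(1-b)^2}\le e^{-2(f(\omega)-b)^2}
\qquad(b\in\{0,1\}).
\end{equation}
For $b=0$ this is the definition. For $b=1$ it says that the curve
$p\mapsto(e^{-2p^2},e^{-2(1-p)^2})$ lies above the chord between its endpoints.
The slope of the curve is $-\frac{1-p}{p}e^{4p-2}$, which increases with $p$
because $1/(p(1-p))\ge4$. Since the abscissa decreases with $p$, the curve is
concave, and \eqref{eq:mix} follows.

Let $J_1,J_2,\dots$ be uniform on $[K]$, independent of each other and of
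$(W,\epsilon)$. Start with the centre $x_1=o_1$. Round $s=1,2,\dots$ has three
steps.
\begin{enumerate}
\item \emph{Weigh.} Using the indices $q_{s'}$ audited in the earlier rounds of
the same parity, set
\[
w_s(\theta)=w(\theta)\exp\Bigl(-2\sum_{s'<s,\ s'\equiv s\ (\mathrm{mod}\ 2)}
\bigl(a^\theta_{q_{s'}}-b_{q_{s'}}\bigr)^2\Bigr).
\]
\item \emph{Open.} Open the unopened indices $v$ in order of increasing
$d(x_s,o_v)$, smaller index first in a tie. Stop when $K$ members of $T$ have
been found in this round or no index is left. Let $T_s$ be the set of members
of $T$ so found. Just before opening $v$, issue the forecast
\[
p_v=f\Bigl(\sum_\theta w_s(\theta)a^\theta_v\Big/\sum_\theta w_s(\theta)\Bigr).
\]
\item \emph{Audit.} If $J_s\le|T_s|$, let $q_s$ be the $J_s$-th smallest
element of $T_s$. If all indices are open, halt. Otherwise $|T_s|=K$, so $q_s$
exists, and the next centre is $x_{s+1}=o_{q_s}$.
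\end{enumerate}
The ingredients have precedents: adaptively chosen blocks of a fixed number of
sample points \citep{Fra51}, learning from randomly audited outcomes
\citep{CLS05}, and interleaved forecasters for delayed feedback \citep{WO02}.

Step~1 uses only information that is available, and this is where the locality
of $K$-NN enters. At the end of round $s+1$, either all indices are open, or the
$K$ members of $T_{s+1}$ precede every unopened index in the ordering around
$o_{q_s}$. In both cases the $K$ nearest training examples of $o_{q_s}$ have
been identified. Hence $b_{q_s}$ is known when round $s+2$ begins.

Let $v_1,\dots,v_{2m}$ be the order of opening and put $\xi_j=\epsilon_{v_j}$.
Condition on $W$ and on all the $J_s$. We have just seen that $v_j$ and
$p_{v_j}$ are functions of $\xi_1,\dots,\xi_{j-1}$. At every step the unopened
signs are uniformly shuffled, so $\xi$ is a uniformly random balanced sequence.
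Thus Lemmas~\ref{lem:bern} and~\ref{lem:deck} apply to $\sum_v\epsilon_vp_v$,
and Lemma~\ref{lem:bern} applies to $\sum_v\epsilon_v(a^\theta_v-p_v)$ for each
fixed $\theta$.

It remains to show that the forecasts are accurate. For this we condition
instead on $(W,\epsilon)$, so that only the $J_s$ are random. Let $\theta$ be
any expert chosen as a function of $(W,\epsilon)$, and put
\[
\alpha_v=(p_v-b_v)^2\in[0,1],\qquad\beta_v=(a^\theta_v-b_v)^2\in\{0,1\}.
\]
Note that $\sum_{v\in T}\beta_v=n(h_\theta)$. By \eqref{eq:mix}, the update for
the audit $q_s$ multiplies the total weight of its parity by at most
$e^{-2\alpha_{q_s}}$. The total weight starts at one and is never less than the
weight of $\theta$. So the sum of $\alpha_{q_s}-\beta_{q_s}$ over the audits of
one parity is at most $\frac12\log(1/w(\theta))$. Adding the two parities gives
\begin{equation}\label{eq:regret}
\sum_s(\alpha_{q_s}-\beta_{q_s})\le\log\frac1{w(\theta)},
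\end{equation}
where a round without an audit contributes zero.

We now pass from the audited indices to all of $T$. Put
$\gamma_v=(e-1)\beta_v-(1-e^{-1})\alpha_v$. Convexity gives
$e^{-\alpha_v}\le1-(1-e^{-1})\alpha_v$, and checking $\beta_v=0$ and $\beta_v=1$
gives $e^{\beta_v-\alpha_v}\le1+\gamma_v$. Given $J_1,\dots,J_{s-1}$, the set
$T_s$ and its forecasts are fixed, and each of its elements is audited with
probability $1/K$. Hence
\[
\E\bigl[e^{\beta_{q_s}-\alpha_{q_s}}\bigm|J_1,\dots,J_{s-1}\bigr]
\le1+\frac1K\sum_{v\in T_s}\gamma_v
\le\exp\Bigl(\frac1K\sum_{v\in T_s}\gamma_v\Bigr).
\]
There are at most $m+1$ rounds and the sets $T_s$ partition $T$. Therefore
\[
\E\exp\Bigl(\sum_s(\beta_{q_s}-\alpha_{q_s})-\frac1K\sum_{v\in T}\gamma_v\Bigr)\le1 .
\]
By Markov's inequality and \eqref{eq:regret}, with probability at least
$1-e^{-t}$ we have $-\sum_{v\in T}\gamma_v\le K(\log(1/w(\theta))+t)$, that is,
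\[
\sum_{v\in T}\alpha_v\le e\,n(h_\theta)
+\frac{e}{e-1}K\Bigl(\log\frac1{w(\theta)}+t\Bigr).
\]
Finally, $(a^\theta_v-p_v)^2\le\alpha_v+\beta_v$, since the left side equals
$\alpha_v$ if $\beta_v=0$ and is at most one otherwise. We have proved the
following.

\begin{lem}\label{lem:forecast}
Let the expert $\theta$ be a function of $(W,\epsilon)$ and fix $t>0$. With
probability at least $1-e^{-t}$,
\[
V_\theta:=\sum_{v\in T}(a^\theta_v-p_v)^2
\le1.6\,K\Bigl(\log\frac1{w(\theta)}+t\Bigr)+4\,n(h_\theta).
\]
\end{lem}

\section{A fast PAC-Bayesian bound for $K$-NN}\label{sec:bound}

Lemma~\ref{lem:forecast} bounds the variance term without reference to the
training error. Combined with Lemmas~\ref{lem:bern} and~\ref{lem:deck}, it gives
a bound for all hypotheses that imitate $K$-NN on the sample. For
$\delta\in(0,1)$ put
\[
t=\log\frac{12}{\delta},\qquad\Lambda_0=3\log m+t,\qquad
\Lambda(c,I)=\log\frac1{\pi(c)}+\log\binom{2m}{|I|}+\Lambda_0 .
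\]

\begin{thm}\label{thm:general}
Fix any metric space, distribution, $K$, $\pi$, $\Phi$ and $\delta\in(0,1)$.
With probability at least $1-\delta$, every $h=\Phi(c,Z_I)$ satisfies both
\begin{align}
|\Delta R(h)|&\le\frac{4\sqrt{\Lambda\,(K\Lambda+3n(h))}}{m}+\sqrt{\frac tm},
\label{eq:first}\\
|\Delta R(h)|&\le\frac{10\sqrt{\Lambda\,(K\Lambda+3n(h))}}{m}
+3\sqrt{\frac{\Remp(h)\,\Lambda_0}{m}},\label{eq:second}
\end{align}
where $\Lambda=\Lambda(c,I)$.
\end{thm}

\begin{proof}
Both bounds are trivial unless $m>4\Lambda_0$, so assume this. It implies
$m>50$, $\Lambda_0>14$ and $t<m$.

Let $\mathcal B$ be the event that some description violates \eqref{eq:first} or
\eqref{eq:second}. Select a description as a function of $Z$, taking a violating
one on $\mathcal B$. Let $h$ be its hypothesis and $\theta$ the corresponding
expert. Abbreviate $a=a^\theta$, $\Lambda=\Lambda(\theta)$ and
$Q=K\Lambda+3n(h)$. The sum $\sum_v\epsilon_va_v$ is the number of ghost errors
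of $h$ minus its number of training errors. Given $Z$, the first number is
binomial with mean $mR(h)$. By \eqref{eq:median}, with conditional probability
at least $1/2$,
\begin{equation}\label{eq:ghost}
m|\Delta R(h)|\le1+\Bigl|\sum_v\epsilon_va_v\Bigr|
\le1+\Bigl|\sum_v\epsilon_v(a_v-p_v)\Bigr|+\Bigl|\sum_v\epsilon_vp_v\Bigr| .
\end{equation}

Let $\mathcal G$ be the event that the conclusions of all of the following
hold.
\begin{itemize}
\item Lemma~\ref{lem:bern} for $u=a^{\theta'}-p$ at level $\Lambda(\theta')$,
for every expert $\theta'$, and for $u=p$ at level $\Lambda_0$. Since
$\sum_{\theta'}e^{-\Lambda(\theta')}=(m+1)e^{-\Lambda_0}$, the total failure
probability is at most $4\sqrt m\,(m+1)(m+2)m^{-3}e^{-t}\le e^{-t}$.
\item Lemma~\ref{lem:deck} for $p$, which fails with probability at most
$4e^{-t}$.
\item Lemma~\ref{lem:forecast} for the selected $\theta$, which fails with
probability at most $e^{-t}$.
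\end{itemize}
Thus $\Prob[\mathcal G^c]\le6e^{-t}=\delta/2$. We show that $\mathcal G$ and
\eqref{eq:ghost} together imply \eqref{eq:first} and \eqref{eq:second} for $h$.
This gives $\frac12\Prob[\mathcal B]\le\Prob[\mathcal G^c]$, and hence the
theorem.

We have $\log(1/w(\theta))+t=\Lambda-\log(m^3/(m+1))\le\Lambda-1$, so
Lemma~\ref{lem:forecast} yields $V_\theta+1\le1.6\,Q$. Lemma~\ref{lem:bern} with
$\lambda=\frac12\sqrt{\Lambda/Q}$ then gives
\begin{equation}\label{eq:residual}
\Bigl|\sum_v\epsilon_v(a_v-p_v)\Bigr|\le3.76\sqrt{\Lambda Q}.
\end{equation}
Lemma~\ref{lem:deck} and $t<m$ give $|\sum_v\epsilon_vp_v|\le2+\sqrt{mt}$. Since
$0.24\sqrt{\Lambda Q}\ge0.24\Lambda_0>3$, the right side of \eqref{eq:ghost} is
at most $4\sqrt{\Lambda Q}+\sqrt{mt}$. This is \eqref{eq:first}.

For \eqref{eq:second}, put $U=1+\sum_{v\in T}p_v^2$. The triangle inequality in
$\mathbb R^{m+1}$ gives $\sqrt U\le\sqrt{m\Remp(h)}+\sqrt{V_\theta+1}$.
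Lemma~\ref{lem:bern} for $u=p$, with $1/\lambda=2+\sqrt{2.2\,U/\Lambda_0}$,
yields
\[
\Bigl|\sum_v\epsilon_vp_v\Bigr|\le3\sqrt{U\Lambda_0}+2\Lambda_0
\le3\sqrt{m\Remp(h)\Lambda_0}+5.8\sqrt{\Lambda Q}.
\]
Inserting this and \eqref{eq:residual} into \eqref{eq:ghost} proves
\eqref{eq:second}.
\end{proof}

Now take a single message, let $\Phi$ be the $K$-NN rule itself, and let $I$
attain the minimum in the definition of $k(Z)$. Then $h=g$ and $n(h)=0$. We
arrive at our main result.

\begin{thm}\label{thm:main}
Fix any metric space, distribution, odd $K\le m$ and $\delta\in(0,1)$. With
probability at least $1-\delta$, the $K$-NN classifier $g$, with $r=m-k(Z)$
redundant examples, satisfies
\[
|\Delta R(g)|\le\min\left\{
\frac{4\sqrt K\,\Lambda}{m}+\sqrt{\frac{\log(12/\delta)}{m}},\ \
\frac{10\sqrt K\,\Lambda}{m}+3\sqrt{\frac{\Remp(g)\log(12m^3/\delta)}{m}}
\right\},
\]
where $\Lambda=\log\binom{2m}{m-r}+\log(12m^3/\delta)$.
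\end{thm}

The bound is two-sided and needs no prior guess of the sparsity. With
$D=D(k(Z))$ we have $\Lambda\le5D+t$. For $K=1$ and $\Remp(g)=0$ the second
expression therefore recovers the first rate in \eqref{eq:old}, and the theorem
shows that the linear dependence on $D$ persists at every training error.

The gain is one for large samples: $4\sqrt K\Lambda/m$ is smaller than
$\sqrt{\Lambda/(2m)}$ when $m>32K\Lambda$, so nothing is gained at
$m\approx100$. For $m=10^6$, $K=3$, $k=20$ and $\delta=0.05$, the first
expression is $0.0044$, while the bound of \citet{GH21} with its best prior is
$0.0109$.

The difference in rates already appears in the plane. Let the objects
$(x_1,x_2)$ be uniform on $[-1,1]^2$, labelled by the sign of $x_1$, and flip
each label independently with probability $1/4$. Take $K\approx C\log m$ and
$\rho=C\sqrt{K/m}$ for a large constant $C$, and keep only the examples with
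$|x_1|\le3\rho$. With probability tending to one, every disc of radius $\rho$
centred in the square contains at least $K$ examples. Moreover, only $O(m^4)$
sets occur as $K$-neighbourhoods in the full or the reduced sample. By
Hoeffding's inequality, with probability tending to one each of them has a
majority of unflipped labels.

On these events the reduced sample reproduces $g$. If $|x_1|\le2\rho$, the two
neighbourhoods of $(x_1,x_2)$ coincide. Otherwise both lie within distance
$|x_1|-\rho$ of it, so both vote for the sign of $x_1$. Hence
$k(Z)=O(\sqrt{m\log m})$ with probability tending to one. With this value,
\eqref{eq:old} gives a gap of order $m^{-1/4}(\log m)^{3/4}$, whereas
Theorem~\ref{thm:main} gives $m^{-1/2}(\log m)^2$.

\section{The worst case for $K$-NN}\label{sec:lower}

To see whether more can be extracted from redundancy, let
$\varepsilon^*(m,K,k,\delta)$ be the infimum of all $\varepsilon$ such that
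\[
\Prob\bigl[k(Z)\le k\text{ and }\Delta R(g)>\varepsilon\bigr]\le\delta
\]
for every metric space and every distribution. Throughout this section
$m\ge1000$, $K\le m/50$, $3K\le k\le m$ and $D=D(k)$.

We construct a problem with about $D$ objects at which the vote is nearly tied.
One retained example will record the outcomes at about $\log(em/k)$ of these
objects. Put
\[
\kappa=\frac{K+1}{2},\quad\nu=\min\{\kappa,\lfloor m/D\rfloor\},\quad
\tau=\kappa-\nu,\quad G=\lfloor k/3\rfloor,\quad
L=\bigl\lceil\tfrac15\log(em/k)\bigr\rceil .
\]
Then $D/25\le GL\le D/3$ and $\nu\ge\frac12\min\{K,m/D\}$. If $KD\le m$, then
$\tau=0$. The objects are of three kinds.
\begin{itemize}
\item \emph{Cells} $(j,l)$ with $j\in[G]$ and $l\in[L]$ have probability $\nu/m$
each, and at most $1/3$ in total.
\item \emph{Keys} $(j,A)$ with $j\in[G]$ and $A\subseteq[L]$ have probability
$1/(3G2^L)$ each.
\item There are five \emph{hubs}. The hub $P_0$ has probability
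$\tau/m\le0.01$. The hubs $P_1,P_2,M_1,M_2$ share the remaining mass equally,
so each has probability at least $0.08$.
\end{itemize}
The hubs $M_1,M_2$ have label $-1$ and all other objects have label $+1$. The
keys together with $P_0,P_1,P_2$ form the \emph{positive cluster}, and
$M_1,M_2$ form the \emph{negative cluster}. Distinct objects in the same cluster
are at distance $1$. The distances from a cell $(j,l)$ are
\[
\begin{array}{c|c|c|c}
P_0&M_1&P_1\text{ and the keys }(j,A)\text{ with }l\in A&M_2\\\hline
1.1&1.2&1.3&1.4
\end{array}
\]
All other distances between distinct objects are $2$. This is a metric, because
all non-zero distances lie in $[1,2]$.

Condition on the event $\mathcal E$ that exactly $\tau$ examples fall on $P_0$.
It is certain if $\tau=0$. Otherwise the Stirling bounds
$\sqrt{2\pi i}\,(i/e)^i\le i!\le e\sqrt i\,(i/e)^i$ give
$\Prob[\mathcal E]\ge\sqrt{2\pi}/(e^2\sqrt\tau)\ge1/(3\sqrt K)$. Given
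$\mathcal E$, the count at any other object is binomial with $m-\tau$ trials and
unchanged mean. Chernoff's bound shows that each of $P_1,P_2,M_1,M_2$ receives
at least $K$ examples, except with probability $4e^{-m/100}<0.001$. Suppose
that they do.

\paragraph{The classifier.}
Then $g$ is correct on both clusters. A cell $(j,l)$ with $N_{jl}$ examples sees
first $N_{jl}+\tau$ positive examples and then at least $K$ negative ones. It is
therefore classified correctly exactly when $N_{jl}\ge\nu$. A misclassified cell
adds $\nu/m$ to the risk and $N_{jl}/m$ to the training error, so
\begin{equation}\label{eq:F}
m\,\Delta R(g)=F,\qquad\text{where }F:=\sum_{j,l}(\nu-N_{jl})_+ .
\end{equation}

\paragraph{The redundancy.}
Let $A_j=\{l:N_{jl}\ge\nu\}$. Keep $\kappa-1$ examples at $P_1$, one at $P_2$
and $\kappa$ at $M_2$. For each $j$, if all the keys $(j,A)$ occur in the
sample, keep one example at $(j,A_j)$. Otherwise call $j$ \emph{incomplete} and
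keep one example at each cell $(j,l)$ with $l\in A_j$.

Each cluster retains at least $\kappa$ examples, so it is still classified
correctly. For a cell $(j,l)$, the retained examples at distance less than $1.4$
are all positive. There are $\kappa$ of them if $l\in A_j$, and $\kappa-1$
otherwise. Next come $\kappa$ negative examples. Since $K=2\kappa-1$, the
reduced sample reproduces $g$ everywhere.

If $X$ indices $j$ are incomplete, we have kept at most $K+1+G+(L-1)X$ examples.
For $L\ge2$ we have $m/k>e^{5L-6}$, so the mean count of a key is at least
$e^{5L-6}2^{-L}\ge6L$. Thus
\[
\E[(L-1)X\mid\mathcal E]\le G(L-1)2^Le^{-6L}\le G/1000,
\]
and this also holds for $L=1$. By Markov's inequality, $(L-1)X\le G-1$ except
with probability at most $0.001$. In that case $k(Z)\le K+2G\le k$.

\paragraph{The gap.}
Given $\mathcal E$, each $N_{jl}$ has mean $\nu$ and variance
$\sigma^2=\nu(1-\nu/(m-\tau))\ge0.97\nu$. \citet{BK13} show that a binomial
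variable with $i\ge2$ trials and success probability in $[1/i,1-1/i]$ has mean
absolute deviation at least $1/\sqrt2$ times its standard deviation. Hence
$\E[F\mid\mathcal E]\ge GL\sigma/\sqrt8$, while Minkowski's inequality gives
$\E[F^2\mid\mathcal E]\le(GL\sigma)^2$. By the Paley--Zygmund inequality, with
conditional probability at least $\frac49\cdot\frac18=\frac1{18}$,
\[
F\ge\frac{GL\sigma}{3\sqrt8}>\frac{D}{400}\sqrt{\min\{K,m/D\}} .
\]
Since $\frac1{18}-0.002>\frac1{20}$, this and \eqref{eq:F} prove the following.

\begin{thm}\label{thm:lower}
Let $m\ge1000$, let $K\le m/50$ be odd, and let $3K\le k\le m$. There are a
finite metric space and a distribution with deterministic labels for which
\[
k(Z)\le k\qquad\text{and}\qquad
\Delta R(g)>\frac1{400}\min\left\{\frac{\sqrt K\,D}{m},\sqrt{\frac Dm}\right\}
\]
hold together with probability greater than $\delta_0$. Here $\delta_0=1/20$ if
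$KD\le m$, and $\delta_0=1/(60\sqrt K)$ otherwise.
\end{thm}

The confidence term is needed as well. Take a single object whose label is a
fair coin, so that $k(Z)\le K$ and $R(g)=1/2$. Let $i$ be the largest even
integer not exceeding $m-K$, and let $B$ count the correctly classified examples
among those numbered $K+1,\dots,K+i$. Then $B$ is binomial with parameters $i$
and $1/2$, and $m\Delta R(g)\ge B-i/2$. For integers $0\le x\le i/8$ one has
$\Prob[B\ge i/2+x]\ge\frac1{15}e^{-16x^2/i}$
\citep[Proposition~7.3.2]{MV08}. For $e^{-m}\le\delta\le1/20$, the choice
$x=\lfloor\sqrt{i\log(1/\delta)}/14\rfloor$ makes this probability exceed
$\delta$. So $\varepsilon^*\gtrsim\sqrt{\log(1/\delta)/m}$.

In the other direction, Theorem~\ref{thm:standard} gives
$\varepsilon^*\lesssim\sqrt{D/m}+\sqrt{t/m}$, which is of order $\sqrt{t/m}$
when $t>D$. When $t\le D$, Theorem~\ref{thm:main} gives in addition
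$\varepsilon^*\lesssim\sqrt K\,D/m+\sqrt{t/m}$. The upper and lower bounds
therefore meet.

\begin{thm}\label{thm:rate}
Under the conditions of Theorem~\ref{thm:lower}, for
$e^{-m}\le\delta\le\delta_0$,
\[
\varepsilon^*(m,K,k,\delta)\asymp
\min\left\{\frac{\sqrt K\,k\log(em/k)}{m},\sqrt{\frac{k\log(em/k)}{m}}\right\}
+\sqrt{\frac{\log(1/\delta)}{m}} .
\]
\end{thm}

For $K=1$ the construction of Theorem~\ref{thm:lower} has no training errors.
The order of the $1$-NN bound in \eqref{eq:old} is thus optimal over general
metric spaces. The complexity term of the $K$-NN bound in \eqref{eq:old} is too
large by a factor $\sqrt{m/(KD)}$ whenever $KD\le m$. Finally, taking $K$ fixed
and $k=\lceil m^{2/3}\rceil$ rules out a bound $k/m+O(m^{-1/2})$ of the kind
known for stable schemes.

\section{Conclusions and Future Work}\label{sec:concl}

Viewing $K$-NN as the target of an on-line forecaster has given the worst-case
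order of its generalisation gap as a function of redundancy. The upper bound
used only that a prediction is determined by the test object and its $K$ nearest
training examples. It therefore also covers rank-weighted and distance-weighted
votes, and it does not need the triangle inequality.

\citet{GH21} asked how the redundancy might be estimated in practice. We have
not solved this problem, but Theorem~\ref{thm:general} offers a way around it.
One may select a subsample by any heuristic, count its disagreements with $g$ on
the training objects, and deploy the reduced classifier. The resulting guarantee
for that classifier is computable from the sample, and up to $K\Lambda$
disagreements cost at most a factor of two.

Two questions remain. The constants in our upper and lower bounds are far apart,
and smaller ones would be needed for small samples. Also, our lower bound uses
spaces that grow with $m$, and we do not know whether the factor
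$\sqrt K\log(em/k)$ is needed in a Euclidean space of fixed dimension.

\end{document}
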